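# Exact Asymptotic Minimax Error for Target Class Proportions under Label Shift with Outlier Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the class proportions of an unlabeled target domain from $m$ labeled sources of size at most $n$, of which a fraction $\epsilon<1/2$ violate label shift. We determine the local asymptotic minimax error of every linear function of the proportions, including its leading constant. The class conditionals are nonparametric, the class counts may differ across sources, and $m,n\to\infty$ at any relative speed. We assume fixed $\epsilon$, a fixed number of linearly independent classes with positive target proportions, and a large target sample. The class counts are treated as fixed, and each class must be well represented in more than a $2\epsilon$ fraction of the sources.

If outlier sources sample independently from arbitrary distributions, the error for overlapping classes has order $\epsilon/\sqrt{n\min(n,\log m)}$. Its constant is governed by an entropy constraint that does not depend on the class conditionals and is inactive once $m\ge4^n$. If outlier sources contain arbitrary data, the order is $\epsilon/\sqrt n$, and we again obtain the constant. In both models the constant is attained by an estimator that knows only an upper bound on $\epsilon$.

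## 1 Introduction

Under *label shift*, the law $F_k$ of the covariate given class $k\in[K]$ is common to all domains, and only the class proportions change. The target covariates then follow $Q_X=\sum_kq_kF_k$. Adapting a classifier requires an estimate of $\mathbf q$, which must be obtained without target labels.

Xu, Qian, Wang and Zou (2025) introduced a multi-source version of this problem in which an unknown $\epsilon$ fraction of the sources are outliers. Their refined estimator has error of order $\sqrt{\epsilon/n}+\sqrt{K/(mn)}+\sqrt{K/N}$ up to logarithms, where $N$ is the target sample size. They assume that every class is well represented in every inlier source. They prove no lower bound for the label shift problem, and they leave the data-driven choice of the contamination level open.

We ask for the analogue of an efficiency bound in this problem. What is the smallest attainable error, how does it depend on the label proportions of the sources, and what is lost by not knowing $\epsilon$?

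An outlier source can be understood in two ways, and we treat both. In **Model S** it is a genuine sample from arbitrary class conditionals of its own. In **Model A** it contains arbitrary data. Under the assumptions summarized in the abstract and stated in Section 3, our contributions are as follows.

- We find the sharp threshold for the fraction of outlier sources that makes two sets of class conditionals indistinguishable (Theorem 1). The converse holds on general spaces, and the matching tests are built on finite alphabets with probabilities bounded below.
- We deduce the exact local asymptotic minimax error for $\theta=\mathbf a^\top\mathbf q$ on general covariate spaces and for unequal class counts (Theorem 2).
- We show that adaptation to $\epsilon$ costs nothing, even in the leading constant (Theorem 2).

For example, suppose that each source has $n_k\asymp n$ observations of class $k$. Let $g$ range over the functions with $\int g\,dF_k=a_k$ for all $k$, and put $\mathrm{se}^2=\inf_g\sum_kq_k^2\,\mathrm{Var}_{F_k}(g)/n_k$. The minimax error is then asymptotically as follows.

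| Setting | Minimax error |
|---|---|
| Model A | $\Phi^{-1}\big(\frac1{2(1-\epsilon)}\big)\cdot\mathrm{se}$ |
| Model S, $\log m=o(n)$ | $\arcsin\big(\frac{\epsilon}{1-\epsilon}\big)\cdot\mathrm{se}/\sqrt{\log m}$ |
| Model S, $m\ge4^n$ | $\arcsin\big(\frac{\epsilon}{1-\epsilon}\big)\cdot\inf_g\max_kq_k\,\mathrm{sd}_{F_k}(g)/n_k$ |

Theorem 2 also covers the entire transition between the last two rows.

### 1.1 Related Work

*Label shift* with a clean source has been treated by likelihood methods and by moment matching (Saerens et al., 2002; Iyer et al., 2014; Lipton et al., 2018). The quantity $\mathrm{se}$ is the best asymptotic standard error of moment matching from one clean source when $Q_X$ is known.

*Learning from untrusted batches* corresponds to Model A. Qiao and Valiant (2018) proved the error floor $\epsilon/\sqrt n$ for discrete distributions. Recent rates for mean estimation and multi-task learning are due to Aliakbarpour et al. (2026) and Tian, Li and Avella Medina (2026). These results hold up to constants or logarithms. The constant in the first row of the table is the minimax bias of Huber (1964), and our converse in Model A uses the standard two-point coupling, as in Chen, Gao and Ren (2018).

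*Mean-shift contamination* is the closest relative of Model S. Kotekal and Gao (2024) obtained the minimax rate, including a $\sqrt{\log}$ gain, in the Gaussian case. Diakonikolas et al. (2026) treat other known noise laws. For populations of binomial parameters, the scales $1/n$ and $1/\sqrt{n\log m}$ appear in Tian, Kong and Valiant (2017) and Vinayak et al. (2019). These works suggest the order of the error in Model S, but they do not give its constant.

Several tools are borrowed. The operator in Section 2.2 is the Grover iteration with complex phases of Kothari and O'Donnell (2023); see also Belovs (2019). We read it as a bounded polynomial, in the spirit of Beals et al. (2001), and use no quantum computation. Restricting polynomials to ellipses follows Sarantopoulos (1991). Our lower bound uses an interpolation formula of Riesz–Boas type (Boas, 1954). Estimation through pairwise tests and a modulus of continuity follows Birgé (2006) and Donoho and Liu (1991).

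### 1.2 Structure and Notation

Section 2 constructs the estimator, and Section 3 states the results. Section 4 evaluates the bound in special cases, and Section 5 concludes. All proofs are in the Appendix.

We write $Pg=\int g\,dP$. The symbol $\triangle_d$ denotes the probability simplex on $[d]$, and $\Phi$ is the standard normal distribution function. The Bhattacharyya angle between two laws is
$$\delta(P,P')=\arccos\int\sqrt{dP\,dP'} .$$
For tuples $\mathbf F=(F_1,\dots,F_K)$ we put $\boldsymbol\delta(\mathbf F,\mathbf F')=(\delta(F_k,F_k'))_{k\in[K]}$. All limits are taken along a sequence of designs with $m,n\to\infty$ and $K$ fixed. We write $L=\min(n,\log m)$.

## 2 Methodology

Covariates take values in a Borel subset $\mathcal X$ of a Euclidean space. Source $j\in[m]$ contains $n_{jk}$ covariates with label $k$, where $\sum_kn_{jk}\le n$. The table $(n_{jk})$ is observed and treated as fixed.

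An unknown, nonrandom set $\mathcal O\subset[m]$ indexes the outlier sources. For $j\notin\mathcal O$, the covariates with label $k$ are drawn from $F_k$. The target provides $N$ draws from $\sum_kq_kF_k$. All these draws are independent. The outliers follow one of two models.

- **Model S.** For $j\in\mathcal O$, the covariates with label $k$ are drawn from an arbitrary law $F_{jk}$, independently of each other and of all other data.
- **Model A.** For $j\in\mathcal O$, the covariates are arbitrary and may depend on all other data.

If each source is an i.i.d. sample of covariate–label pairs from its own distribution, conditioning on the labels gives Model S.

### 2.1 The Cost of Confusion

For $\gamma\in[0,1]$ let
$$J(\gamma)=(1+\gamma)\log(1+\gamma)+(1-\gamma)\log(1-\gamma).$$
This function is convex and satisfies $\gamma^2\le J(\gamma)\le2\gamma^2$. The *degree budget* of source $j$ is
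$$\Lambda_j=\Big\{\mathbf l\in\prod_k[0,n_{jk}]:\ \sum_kn_{jk}J(l_k/n_{jk})\le\log m\Big\},$$
where terms with $n_{jk}=0$ are omitted. For $\boldsymbol\delta\in\mathbb R_+^K$ and $x\ge0$, define a scale $r$, a seminorm $\Vert\cdot\Vert_j$ and a function $\sigma$ by the following table.

| | $r$ | $\Vert\boldsymbol\delta\Vert_j$ | $\sigma(x)$ |
|---|---|---|---|
| Model S | $(nL)^{-1/2}$ | $\max_{\mathbf l\in\Lambda_j}\mathbf l^\top\boldsymbol\delta$ | $\sin(\min\{x,\pi/2\})$ |
| Model A | $n^{-1/2}$ | $(\sum_kn_{jk}\delta_k^2)^{1/2}$ | $2\Phi(x)-1$ |

The *cost of confusion* is
$$\mathcal C(\boldsymbol\delta)=\frac1m\sum_{j=1}^m\rho(\Vert\boldsymbol\delta\Vert_j),\qquad\rho=\frac{\sigma}{1+\sigma}.\tag{1}$$
Fix $\mathbf a\in\mathbb R^K$ and let $\theta=\mathbf a^\top\mathbf q$. Define
$$V(\boldsymbol\delta;\mathbf F,\mathbf q)=\inf\Big\{\sum_kq_k\delta_k\,\mathrm{sd}_{F_k}(g):\ g\in L^2\big(\textstyle\sum_kF_k\big),\ F_kg=a_k\ \text{for all }k\Big\},\tag{2}$$
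$$b(\epsilon;\mathbf F,\mathbf q)=\sup\{V(\boldsymbol\delta;\mathbf F,\mathbf q):\ \mathcal C(\boldsymbol\delta)\le\epsilon\}.\tag{3}$$
To first order, $2V$ is the largest change of $\theta$ that keeps $Q_X$ fixed and moves each $F_k$ by an angle at most $\delta_k$. We will show that $b$ is the minimax error.

### 2.2 Comparing Two Candidates

Suppose first that $\mathcal X=[d]$. Fix $\kappa,\eta\in(0,1)$. Let $\Theta$ be the set of tuples in $\triangle_d^K$ whose entries are all at least $\kappa$ and which satisfy $|\sum_kv_kF_k|_2\ge\kappa|\mathbf v|_2$ for all $\mathbf v\in\mathbb R^K$.

Take $\mathbf G,\mathbf G'\in\Theta$ and $\boldsymbol\delta=\boldsymbol\delta(\mathbf G,\mathbf G')$. Each source casts a vote $Z_j$, with positive values favoring $\mathbf G$.

In Model A, $Z_j$ is the sign of the log-likelihood ratio of $\mathbf G$ against $\mathbf G'$ on source $j$. We set $Z_j=0$ if $\Vert\boldsymbol\delta\Vert_j\le n^{-1/4}$.

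In Model S, only the *expectation* of a vote has to be bounded, and this expectation is a polynomial in the laws of the source. For distinct $P,P'\in\triangle_d$ with entries at least $\kappa$, put
$$\bar P=\frac{P+P'}2,\quad h=\frac{P-P'}{P+P'},\quad f=\frac{h}{(\bar Ph^2)^{1/2}},\quad v=1+\mathrm if,\quad w=\frac{1+\mathrm if}{1-\mathrm if}.$$
For $R\in\triangle_d$, let $W_R$ act on functions $u:[d]\to\mathbb C$ by $W_Ru=w\,(2Ru-u)$. Let $D=\lceil1/\kappa\rceil$. For an integer $l>D$, define
$$\phi_l(R)=\frac12R\big[\bar v\,W_R^{\,l-D-1}v\big]\cdot\Big(1-\frac{Rf^2-1}{2D}\Big)^D.\tag{4}$$
Set $\phi_l=1$ if $l\le D$ or $P=P'$.

For each $j$, choose $\mathbf l^*\in\Lambda_j$, depending only on $j$ and $\boldsymbol\delta$, such that $\mathbf l^{*\top}\boldsymbol\delta=\min\{\Vert\boldsymbol\delta\Vert_j,\pi/2\}$. Put $l_{jk}=\lfloor(1-\eta/4)l_k^*\rfloor$.

Form $\phi_{l_{jk}}$ for the pair $(G_k,G_k')$, and let $U_{jk}$ be its symmetric unbiased estimator from the class-$k$ data of source $j$. Explicitly, each monomial $\prod_xR(x)^{\alpha_x}$ is replaced by $\prod_x(N_x)_{\alpha_x}/(n_{jk})_{|\alpha|}$, where the $N_x$ are the cell counts and $(\cdot)_t$ is the falling factorial. The vote is $Z_j=\operatorname{Im}\prod_kU_{jk}$.

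In both models the votes are combined into
$$T(\mathbf G,\mathbf G')=\frac1m\sum_{j=1}^m\frac{Z_j}{1+\sigma(\Vert\boldsymbol\delta\Vert_j)}.\tag{5}$$
Exchanging the two candidates conjugates (4) and negates the log-likelihood ratio. Hence $T(\mathbf G',\mathbf G)=-T(\mathbf G,\mathbf G')$.

### 2.3 Estimation of the Target Class Proportion

The estimator uses the constants $\bar\epsilon$ and $\psi$ of Assumption 1 below, and we take $\eta\le\psi/8$. Put $\xi=1/(L\sqrt n)$ and $\tau=\xi+(r/\sqrt N)^{1/2}$. Fix a maximal $\xi$-separated subset of $\Theta$ in the sup norm, called the net.

**Algorithm 1.**

1. *Rough estimate.* Let $\tilde F_k(x)$ be the median of the class-$k$ frequencies of $x$ over the sources with $n_{jk}\ge\psi n$. The *candidates* are the net points within $2/(\psi\sqrt n)$ of $\tilde{\mathbf F}$.
2. *Outlier profile.* For each candidate $\mathbf G$, compute
$$\hat\epsilon(\mathbf G)=\max_{\mathbf G'\text{ candidate}}\{\mathcal C(\boldsymbol\delta(\mathbf G,\mathbf G'))-T(\mathbf G,\mathbf G')\}\ \ge0.$$
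3. *Target fit.* Call $(\mathbf G,\mathbf p)$ *admissible* if $\mathbf G$ is a candidate, $\hat\epsilon(\mathbf G)\le\bar\epsilon+\eta$, $\mathbf p\in\triangle_K$, and $|\sum_kp_kG_k-\hat Q_X|_\infty\le\tau$. Here $\hat Q_X$ is the empirical target law.
4. *Output.* Let $\hat b$ be the function (3) evaluated at any one admissible pair. Return
$$\hat\theta=\min_{(\mathbf G,\mathbf p)\text{ admissible}}\{\mathbf a^\top\mathbf p+\hat b(\hat\epsilon(\mathbf G))\}.$$
If no pair is admissible, return $0$.

For general $\mathcal X$, fix nested finite partitions $\mathcal A_M$, with $d_M$ cells, that generate the Borel sets. At level $M$, replace each source and target covariate by its cell. Then, independently with probability $1/M$, replace that cell by a uniformly random one. This operation preserves label shift and both outlier models.

Run Algorithm 1 on the resulting data with $\kappa=1/(Md_M)$ and $\eta=\psi/(8M)$. The level $M$ grows slowly along the sequence of designs, as specified in Appendix A.7.

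## 3 Theory

**Assumption 1.** There are constants $\bar\epsilon\in(0,1/2)$ and $\psi\in(0,1)$ such that $|\mathcal O|\le\bar\epsilon m$ and, for each $k$, at least $(2\bar\epsilon+\psi)m$ sources have $n_{jk}\ge\psi n$.

Individual sources may lack some classes altogether. If every class makes up a fixed positive share of $n$ in every source, the condition on the table holds for any $\bar\epsilon<1/2$.

**Lemma 1.** Suppose that Assumption 1 holds, and let $\epsilon_*=\bar\epsilon+\psi/4$. There is a constant $C=C(\psi)$ with the following properties.

(a) $\mathcal C$ is nondecreasing in each coordinate, and $|\mathcal C(\boldsymbol\delta)-\mathcal C(\boldsymbol\delta')|\le|\boldsymbol\delta-\boldsymbol\delta'|_\infty/r$.

(b) If $\mathcal C(\boldsymbol\delta)\le\epsilon_*$, then $|\boldsymbol\delta|_\infty\le Cr$.

(c) For linearly independent $F_1,\dots,F_K$, the function $b$ is convex on $[0,\epsilon_*]$, and there $\epsilon rV(\mathbf 1)\le b(\epsilon)\le C\epsilon rV(\mathbf 1)$. It is $CrV(\mathbf 1)$-Lipschitz on $[0,\bar\epsilon+\psi/8]$.

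The convexity in (c) is what makes adaptation to $\epsilon$ free. The next two lemmas describe the mean and the second moment of a vote in Model S.

**Lemma 2.** The polynomial $\phi_l$ has degree at most $l$, and $|\phi_l|\le1$ on $\triangle_d$. If $\delta=\delta(P,P')$ satisfies $l\delta\le\pi/2$, then $|\phi_l(P)-e^{\mathrm il\delta}|\le C_\kappa\delta$.

**Lemma 3.** Let $\phi$ be any complex polynomial of degree at most $l<n$ with $|\phi|\le1$ on $\triangle_d$. Let $U$ be its symmetric unbiased estimator from $n$ observations. Then, for all $R,R'\in\triangle_d$,
$$|\phi(R)-\phi(R')|\le2l\,\delta(R,R'),\qquad\mathbb E_R|U|^2\le C_d\,(1+l^2/n)^{2d+1}e^{nJ(l/n)}.$$

Thus degrees strictly inside the budget $\Lambda_j$ give votes whose noise averages out over $m$ sources. The corresponding statement for Model A is a central limit theorem.

**Lemma 4.** In Model A, let $\mathbf F^\pm$ be tuples on any space such that $dF_k^+/dF_k^-=1+O(n^{-1/2})$ uniformly. Put $\boldsymbol\delta=\boldsymbol\delta(\mathbf F^+,\mathbf F^-)$. Uniformly in $j$, both of the following equal $\sigma(\Vert\boldsymbol\delta\Vert_j)+o(1)$:

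- the mean under $\mathbf F^+$ of an inlier's vote for $\mathbf F^+$ against $\mathbf F^-$;
- the total variation distance between the two inlier laws of source $j$.

We can now state the threshold. It does not involve the target domain.

**Theorem 1.** Fix $\eta\in(0,1)$ and consider either model.

(i) Let $\mathbf F^\pm$ be tuples on any space with $\mathcal C(\boldsymbol\delta(\mathbf F^+,\mathbf F^-))\le\epsilon-\eta$. In Model A, assume also the condition of Lemma 4. Consider any possibly randomized test between $\mathbf F^+$ and $\mathbf F^-$ based on the sources. The sum of its two worst-case error probabilities, with $|\mathcal O|\le\epsilon m$, is at least $1-o(1)$. In Model S, for every $m\ge2$ and every table, this sum is at least
$$1-\frac{36}{\sqrt\eta\,\log m}-2e^{-m\eta^2/2}.$$

(ii) Let $\mathcal X=[d]$, fix $\kappa$, and suppose that Assumption 1 holds. Any two candidates satisfy
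$$\hat\epsilon(\mathbf G)+\hat\epsilon(\mathbf G')\ge2\,\mathcal C(\boldsymbol\delta(\mathbf G,\mathbf G')).\tag{6}$$
Let $\mathbf G^*$ be a net point nearest to the true $\mathbf F\in\Theta$. With probability tending to one, uniformly in $\mathbf F$ and the outliers, $\mathbf G^*$ is a candidate and
$$\hat\epsilon(\mathbf G^*)\le|\mathcal O|/m+\eta.\tag{7}$$
Consequently, two tuples in $\Theta$ with $\mathcal C\ge\epsilon+2\eta$ can be distinguished consistently when $|\mathcal O|\le\epsilon m$.

For estimation, fix a base point $(\mathbf F^0,\mathbf q^0)$ on a general $\mathcal X$.

**Assumption 2.** The laws $F_1^0,\dots,F_K^0$ are linearly independent, and $q_k^0>0$ for all $k$.

**Assumption 3.** $Nr^2\to\infty$.

Assumption 3 holds, for instance, for the choice $N=mn$ recommended by Xu et al. (2025).

Let $t\to0$ be any sequence with $t/r\to\infty$. Let $\mathcal P$ be the set of all $(\mathbf F,\mathbf q)$ with $\max_k\mathrm{TV}(F_k,F_k^0)\le t$ and $|\mathbf q-\mathbf q^0|_\infty\le t$. Write $b_0(\epsilon)=b(\epsilon;\mathbf F^0,\mathbf q^0)$.

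**Theorem 2.** Suppose that Assumptions 1–3 hold, and consider either model.

(i) The estimator $\hat\theta$ of Section 2.3 depends on neither the base point nor $|\mathcal O|$. For every $c>0$ it satisfies
$$\sup_{\mathcal P}\ \sup_{|\mathcal O|\le\bar\epsilon m}\ \Pr\big\{|\hat\theta-\theta|>b_0(|\mathcal O|/m)+cr\big\}\to0.$$

(ii) For every fixed $\epsilon\in(0,\bar\epsilon]$ and every $c>0$,
$$\liminf\ \inf_{\tilde\theta}\ \sup_{\mathcal P}\ \sup_{|\mathcal O|\le\epsilon m}\ \Pr\big\{|\tilde\theta-\theta|\ge b_0(\epsilon)-cr\big\}\ge\frac12 .$$
The infimum includes estimators that know $\epsilon$, the base point and $Q_X$.

In both parts, the inner supremum also runs over all behavior of the outliers permitted by the model.

Suppose that $a_k\ne a_{k'}$ for two classes whose laws are not mutually singular. Every feasible $g$ in (2) then satisfies
$$F_k^0(g-a_k)^2+F_{k'}^0(g-a_{k'})^2\ge\tfrac12(a_k-a_{k'})^2\int\min(dF^0_k,dF^0_{k'})>0 .$$
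Hence $V(\mathbf 1)>0$, and Lemma 1 gives $b_0(\epsilon)\asymp\epsilon r$. For fixed $\epsilon$, Theorem 2 therefore identifies the minimax error up to a factor $1+o(1)$.

Taking $\mathbf a$ to be each coordinate vector gives the exact minimax error of $\mathbf q$ in the $\ell_\infty$ norm. It also gives the order of the $\ell_2$ error for every fixed $K$, and its exact value for $K=2$.

## 4 Explicit Cases

**Corollary 1.** Suppose that Assumptions 1 and 2 hold, and let $\epsilon\in(0,\bar\epsilon]$.

(i) Let $n_{jk}=n_k\ge\psi n$ for all $j$, and let $\Lambda$ be the common degree budget. In Model S,
$$b_0(\epsilon)=\arcsin\Big(\frac\epsilon{1-\epsilon}\Big)\cdot\inf_g\ \inf\Big\{s>0:\ \big(q_k^0\,\mathrm{sd}_{F_k^0}(g)\big)_{k}\in s\Lambda\Big\},$$
where $g$ is feasible in (2). The three formulas in the Introduction hold, the second up to a factor $1+o(1)$.

(ii) In either model, replacing every row of the table by the average row does not increase (3). Thus, for given class totals, heterogeneous label proportions never lower the minimax error.

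For a concrete example, take $K=2$, $n_1=n_2=n/2$, $\mathbf q^0=(1/2,1/2)$ and $\theta=q_1$. Let the covariate be a binary predictor with error rate $p\in(0,1/2)$ in both classes. In Model S,
$$b_0(\epsilon)=\frac{\sqrt{p(1-p)}}{1-2p}\cdot\frac{\arcsin\{\epsilon/(1-\epsilon)\}}{n\gamma},\qquad J(\gamma)=\min\Big\{\frac{\log m}n,\ \log4\Big\}.$$
The bound decreases in $m$ until $m=4^n$ and is constant afterwards.

## 5 Concluding Remarks

We have identified the local asymptotic minimax error for target class proportions with outlier sources, and shown that it can be attained without knowing the outlier fraction.

The results have several limits. The estimator is a theoretical benchmark: its partition is refined at a nonexplicit speed, and the remainder terms may decay very slowly. The lower bound concerns fixed class counts. If $\epsilon\to0$, Theorem 2 gives only an error of $o_P(r)$. Exact constants for vanishing $\epsilon$, for fixed $n$, and for the $\ell_2$ loss with $K\ge3$ are not determined here.

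# Appendix

## A Proof of Theoretical Results

### A.1 Proof of Lemma 1

In both models, $\rho$ is concave, nondecreasing and 1-Lipschitz, with $\rho(0)=0$ and $\rho(\infty)=1/2$.

For $\mathbf l\in\Lambda_j$, the inequality $J(\gamma)\ge\gamma^2$ and the Cauchy–Schwarz inequality give
$$\sum_kl_k^2/n_{jk}\le\log m,\qquad\sum_kl_k\le\min\{n,\sqrt{n\log m}\}=1/r.\tag{8}$$
So $\Vert\cdot\Vert_j$ is $(1/r)$-Lipschitz in the sup norm. The same is clear in Model A. This proves (a).

Let $\delta_k$ be the largest coordinate of $\boldsymbol\delta$, and suppose that $n_{jk}\ge\psi n$. Then $\Vert\boldsymbol\delta\Vert_j\ge\psi\delta_k/(2r)$. In Model S this follows by taking $l_k=\min\{n_{jk},(n_{jk}\log m/2)^{1/2}\}$ and all other coordinates zero. Therefore
$$\mathcal C(\boldsymbol\delta)\ge(2\bar\epsilon+\psi)\,\rho\big(\psi|\boldsymbol\delta|_\infty/(2r)\big).$$
The right side tends to $\epsilon_*+\psi/4$ as $|\boldsymbol\delta|_\infty/r\to\infty$, which proves (b).

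Fix $\boldsymbol\delta\ne0$. The function $s\mapsto\mathcal C(s\boldsymbol\delta)$ is continuous, concave and nondecreasing. It starts at zero and eventually exceeds $\epsilon_*$. It therefore has a convex inverse $s_{\boldsymbol\delta}$ on $[0,\epsilon_*]$. Since $V$ is positively homogeneous,
$$b(\epsilon)=\sup_{\boldsymbol\delta\neq0}s_{\boldsymbol\delta}(\epsilon)V(\boldsymbol\delta).$$
This is convex in $\epsilon$ and vanishes at zero.

Part (a) gives $\mathcal C(\epsilon r\mathbf 1)\le\epsilon$, so $b(\epsilon)\ge\epsilon rV(\mathbf 1)$. Part (b) and the monotonicity of $V$ give $b(\epsilon_*)\le CrV(\mathbf 1)$. The remaining claims follow from convexity, after enlarging $C$. ∎

### A.2 Proof of Lemma 2

The cases in which $\phi_l=1$ are immediate. Otherwise, each application of $W_R$ raises the degree in $R$ by at most one. So (4) has degree at most $(l-D-1)+1+D=l$.

The map $u\mapsto2Ru-u$ is a reflection of $L^2(R)$, and $|w|=1$. Hence $W_R$ is an isometry of $L^2(R)$. Put $s=(Rf^2-1)/2$. Since $f^2\le1/\kappa\le D$, we have $s\in[-1/2,D/2]$. The first factor of (4) has modulus at most $R|v|^2/2=1+s$, and the second lies in $[0,e^{-s}]$. Thus $|\phi_l|\le1$.

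For the last claim we may assume that $\delta$ is smaller than a constant depending on $\kappa$. Let $\Delta=(\bar Ph^2)^{1/2}$, so that $P=(1+\Delta f)\bar P$. Then $Pf=\Delta$ and $Pf^2=1+O(\Delta)$. Also $\cos\delta=\bar P\sqrt{1-\Delta^2f^2}$, which gives $\Delta=\delta+O(\delta^3)$.

For small real $\vartheta$, define
$$\chi_\vartheta=\frac{2w}{w+e^{\mathrm i\vartheta}}=1+\mathrm i\tan(\arctan f-\vartheta/2).$$
A Taylor expansion gives
$$\operatorname{Im}P\chi_\vartheta=Pf-\tfrac\vartheta2P(1+f^2)+O(\vartheta^2)=\Delta-\vartheta+O(\Delta|\vartheta|+\vartheta^2).$$
By the intermediate value theorem, $P\chi_\vartheta=1$ for some $\vartheta=\delta+O(\delta^2)$. For this $\vartheta$,
$$W_P\chi_\vartheta=w(2-\chi_\vartheta)=e^{\mathrm i\vartheta}\chi_\vartheta .$$

We have $|\chi_\vartheta-v|_\infty=O(\delta)$ and $P|v|^2=2+O(\delta)$. Since $W_P$ is an isometry, the first factor of (4) at $P$ equals $e^{\mathrm i(l-D-1)\vartheta}+O(\delta)$. The second factor is $1+O(\delta)$. Finally, $(l-D-1)\vartheta=l\delta+O(\delta)$ because $l\delta\le\pi/2$. ∎

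### A.3 Proof of Lemma 3

For orthonormal $e,e'\in\mathbb R^d$, consider
$$z\mapsto\phi\big(\{e\cos(z/2)+e'\sin(z/2)\}^2\big),\tag{9}$$
where the square is taken entrywise. This is a trigonometric polynomial of degree at most $l$, bounded by one on $\mathbb R$. By Bernstein's inequalities, its derivative is bounded by $l$ on $\mathbb R$, and its modulus is at most $e^{l|\operatorname{Im}z|}$ on $\mathbb C$. Two laws at angle $\delta$ lie on such a curve at parameter distance $2\delta$. This proves the first claim.

*Step 1: growth at complex arguments.* Let $\zeta\in\mathbb C^d$ satisfy $\sum_x\zeta_x=1$ and $\sum_x|\zeta_x|=\cosh y$ with $y>0$. Write $\zeta=(p+\mathrm ip')^2$ with $p,p'\in\mathbb R^d$. Then $p\perp p'$, $|p|_2=\cosh(y/2)$ and $|p'|_2=\sinh(y/2)$. So $\zeta$ is the point $z=\mathrm iy$ of a curve as in (9), and $|\phi(\zeta)|\le e^{ly}$.

If $u$ is a complex function with $Ru=0$ and $R|u|^2=\sinh^2y$, then $R|1+u|\le\cosh y$. Therefore
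$$|\phi((1+u)R)|\le e^{ly}.\tag{10}$$

*Step 2: orthogonal expansion.* Let $u_1,\dots,u_{d'}$, with $d'<d$, be a real orthonormal basis of the mean-zero functions in $L^2(R)$. Define $H_\alpha$ and $c_\alpha$ by
$$\prod_{i=1}^n\Big(1+\sum_\nu z_\nu u_\nu(X_i)\Big)=\sum_{|\alpha|\le n}z^\alpha H_\alpha,\qquad\phi\Big(\big(1+\sum_\nu z_\nu u_\nu\big)R\Big)=\sum_{|\alpha|\le l}c_\alpha z^\alpha .$$
The $H_\alpha$ form an orthogonal basis of the symmetric functions in $L^2(R^{\otimes n})$, and
$$\mathbb E_RH_\alpha^2=B_\alpha:=\frac{n!}{(n-|\alpha|)!\prod_\nu\alpha_\nu!}.$$
Unbiasedness gives $c_\alpha=\mathbb E_R[UH_\alpha]$, where $c_\alpha=0$ for $|\alpha|>l$. Hence $\mathbb E_R|U|^2=\sum_{|\alpha|\le l}|c_\alpha|^2/B_\alpha$.

*Step 3: one coefficient.* Let $s=|\alpha|<n$, $x=\sqrt{s/n}$ and $y=\operatorname{artanh}x$, so that $\sinh^2y=s/(n-s)$. Apply Cauchy's estimate on the torus $|z_\nu|^2=\alpha_\nu/(n-s)$. With (10), it gives
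$$|c_\alpha|^2\le e^{2ly}\prod_{\nu:\alpha_\nu>0}\Big(\frac{n-s}{\alpha_\nu}\Big)^{\alpha_\nu}.$$
The sequence $p(i)=i^ie^{-i}/i!$ is decreasing and is at least $1/(e\sqrt{1+i})$. Hence
$$B_\alpha\Big(1-\frac sn\Big)^{n-s}\prod_\nu\Big(\frac{\alpha_\nu}n\Big)^{\alpha_\nu}=\frac{p(n-s)}{p(n)}\prod_\nu p(\alpha_\nu)\ge e^{-d}(1+s)^{-d/2}.$$
Since $e^{2y}=(1+x)/(1-x)$, the last two displays give
$$|c_\alpha|^2/B_\alpha\le e^d(1+s)^{d/2}(1+x)^{n+l}(1-x)^{n-l}.$$

Put $\gamma=l/n$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the Bernoulli law with mean $(1+\gamma)/2$ from the one with mean $(1+x)/2$. By Pinsker's inequality,
$$(1+x)^{n+l}(1-x)^{n-l}=e^{nJ(\gamma)-2n\mathrm{KL}}\le e^{nJ(\gamma)-(\sqrt s-l/\sqrt n)^2}.$$
There are at most $(1+s)^d$ indices with $|\alpha|=s$. The lemma now follows from
$$\sum_{s\ge0}(1+s)^{2d}e^{-(\sqrt s-l/\sqrt n)^2}\le C_d(1+l^2/n)^{2d+1}.\qquad∎$$

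### A.4 Proof of Lemma 4

Write $F_k^\pm=(1\pm h_k)\bar F_k$, where $\sup|h_k|=O(n^{-1/2})$. Then $\bar F_kh_k^2=\delta_k^2(1+o(1))$.

The log-likelihood ratio of source $j$ is a sum of independent terms $2\operatorname{artanh}h_k(X)$, each of size $O(n^{-1/2})$. Under $\mathbf F^\pm$ it has mean $\pm2\Vert\boldsymbol\delta\Vert_j^2(1+o(1))$ and variance $4\Vert\boldsymbol\delta\Vert_j^2(1+o(1))$.

If $\Vert\boldsymbol\delta\Vert_j>n^{-1/4}$, the Berry–Esseen theorem shows that its sign has mean $\pm\sigma(\Vert\boldsymbol\delta\Vert_j)+o(1)$. Half the difference of these two means is the total variation distance.

Otherwise the vote is zero. The total variation distance is then at most the Hellinger distance, which is at most $\Vert\boldsymbol\delta\Vert_j\le n^{-1/4}$. ∎

### A.5 Proof of Theorem 1(i)

Under each hypothesis we make the sources outliers independently. Source $j$ will be an outlier with probability at most $\rho(\Vert\boldsymbol\delta\Vert_j)+\eta/2$. By Hoeffding's inequality, the event $|\mathcal O|>\epsilon m$ then has probability at most $e^{-m\eta^2/2}$. It remains to bound the total variation distance between the two resulting laws of the data.

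**Model A.** Let $\mu^\pm$ be the inlier laws of source $j$, and let $s_j$ be their total variation distance. Under hypothesis $\pm$, with probability $s_j/(1+s_j)$, draw the source from $(\mu^\mp-\mu^\pm)_+/s_j$. Both mixtures equal $\max(\mu^+,\mu^-)/(1+s_j)$. By Lemma 4, the outlier probability satisfies the required bound for large $n$.

**Model S.** Fix $j$, and put $\omega=\Vert\boldsymbol\delta\Vert_j+\eta/4$. If $\omega\ge\pi/2$, let the source follow the opposite hypothesis with probability $1/2=\rho(\omega)$. Its two laws then coincide. Assume from now on that $\omega<\pi/2$.

*Step 1: an analytic family of sources.* Take densities $f_k^\pm$ with respect to a common measure. Let $e_k$ and $e_k'$ be the $L^2$-normalized sum and difference of $\sqrt{f_k^+}$ and $\sqrt{f_k^-}$, with $e_k'=0$ if $\delta_k=0$. For $z\in\mathbb C$, put
$$f_{k,z}=\{e_k\cos(z\delta_k/2)+e_k'\sin(z\delta_k/2)\}^2,\qquad\mu_z=\bigotimes_kf_{k,z}^{\otimes n_{jk}}.$$
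For real $z$, the function $\mu_z$ is the density of a source permitted in Model S. The inlier densities are $\mu_{\pm1}$.

For $z=x\pm\mathrm iy$ we have $\int|f_{k,z}|=\cosh(y\delta_k)$. Hence $|\mu_z|$ equals $e^{\Psi(y)}$ times the density of another permitted source, where
$$\Psi(y)=\sum_kn_{jk}\log\cosh(y\delta_k).$$
The functions $J/2$ and $\log\cosh$ are convex conjugates. Lagrange duality therefore gives
$$\Vert\boldsymbol\delta\Vert_j=\inf_{y>0}\frac{\frac12\log m+\Psi(y)}{y}.\tag{11}$$
Choose $y>0$ with $\omega y\ge\frac12\log m+\Psi(y)$. Then $y\ge(\log m)/\pi$ and $\sinh(\omega y)\ge e^{\omega y}/4$.

*Step 2: interpolation.* At each data point, $z\mapsto\mu_z$ is entire and bounded on the strip $|\operatorname{Im}z|\le y$. Integrate $2\mu_z/\{(z^2-1)\cos\omega z\}$ around rectangles that exhaust this strip, with vertical sides at integer multiples of $\pi/\omega$. The vertical contributions vanish in the limit.

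The poles are $\pm1$ and $x_i=(i+\frac12)\pi/\omega$ for $i\in\mathbb Z$. The residue theorem yields
$$\mu_1-\mu_{-1}=\sum_{i\in\mathbb Z}(-1)^ic_i\mu_{x_i}+E,\qquad c_i=\frac{2\cos\omega}{\omega(x_i^2-1)}>0.\tag{12}$$
On the horizontal sides $|\cos\omega z|\ge\sinh(\omega y)$, so the remainder satisfies, pointwise,
$$|E|\le\frac1{\pi\sinh(\omega y)}\sum_\pm\int_{\mathbb R}\frac{|\mu_{x\pm\mathrm iy}|}{|(x\pm\mathrm iy)^2-1|}\,dx .$$
By the Cauchy–Schwarz inequality, $\int dx/|(x\pm\mathrm iy)^2-1|\le\pi/y$. Step 1 then shows that $|E|\le\zeta B$, where $B$ is a mixture of permitted source densities and
$$\zeta=\frac{2e^{\Psi(y)}}{y\sinh(\omega y)}\le\frac{8\pi}{\sqrt m\,\log m}.$$

The partial fraction expansion of the tangent gives $\sum_ic_i=2\cos\omega\tan\omega=2\sin\omega$. The map $i\mapsto-1-i$ preserves $c_i$ and reverses parity. Hence
$$A^+=\frac1{\sin\omega}\sum_{i\text{ odd}}c_i\mu_{x_i},\qquad A^-=\frac1{\sin\omega}\sum_{i\text{ even}}c_i\mu_{x_i}$$
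are mixtures of permitted source densities.

*Step 3: the two hypotheses.* Give source $j$ the density
$$p^\pm=\Big(1-\frac\eta4\Big)\frac{\mu_{\pm1}+A^\pm\sin\omega}{1+\sin\omega}+\frac\eta4B .$$
Its outlier probability is at most $\rho(\omega)+\eta/4\le\rho(\Vert\boldsymbol\delta\Vert_j)+\eta/2$.

By (12), $|p^+-p^-|\le\zeta B$. Also $p^++p^-\ge\eta B/2$. Therefore
$$\int(\sqrt{p^+}-\sqrt{p^-})^2\le\int\frac{(p^+-p^-)^2}{p^++p^-}\le\frac{2\zeta^2}\eta .$$
Squared Hellinger distance is subadditive over independent sources. So the total variation distance between the two laws of the data is at most $8\pi\sqrt{2/\eta}/\log m\le36/(\sqrt\eta\log m)$. ∎

### A.6 Proof of Theorem 1(ii)

Inequality (6) follows from the antisymmetry of $T$.

*The rough estimate.* Fix $k$ and $x$. Consider an inlier with $n_{jk}\ge\psi n$. By Chebyshev's inequality, its frequency of $x$ misses $F_k(x)$ by more than $1/(\psi\sqrt n)$ with probability at most $\psi/4$. With probability tending to one, fewer than $\psi m/2$ inliers miss by this much. Together with the outliers, they make up less than half of the sources entering the median.

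Thus $|\tilde{\mathbf F}-\mathbf F|_\infty\le1/(\psi\sqrt n)$ with probability tending to one. On this event $\mathbf G^*$ is a candidate. Moreover, every candidate belongs to the nonrandom set $\mathcal N$ of net points within $3/(\psi\sqrt n)$ of $\mathbf F$. This set has $O(L^{Kd})$ elements.

*The votes.* Fix $\mathbf G'\in\mathcal N$. Put $\boldsymbol\delta=\boldsymbol\delta(\mathbf G^*,\mathbf G')=O(n^{-1/2})$ and $\sigma_j=\sigma(\Vert\boldsymbol\delta\Vert_j)$.

Consider Model S. By Lemma 3 and (8), replacing $\mathbf G^*$ by $\mathbf F$ changes the mean of a vote by $O(\xi/r)=o(1)$. By Lemma 2, an inlier therefore has
$$\mathbb EZ_j=\sin\Big(\sum_kl_{jk}\delta_k\Big)+o(1)\ge\sigma_j-\frac{\pi\eta}8-o(1)\ge\sigma_j-\frac\eta2$$
for large $m$ and $n$. An outlier has $\mathbb EZ_j\ge-1$, because $|\phi_l|\le1$. Since $-1/(1+\sigma_j)=\sigma_j/(1+\sigma_j)-1$, we obtain
$$\mathbb E\,T(\mathbf G^*,\mathbf G')\ge\mathcal C(\boldsymbol\delta)-|\mathcal O|/m-\eta/2.\tag{13}$$

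Convexity of $J$ gives $\sum_kn_{jk}J(l_{jk}/n_{jk})\le(1-\eta/4)\log m$. By Lemma 3 and (8), every source, inlier or outlier, satisfies $\mathbb EZ_j^2\le m^{1-\eta/4}(\log m)^{O(1)}$. Thus $\operatorname{Var}T\le m^{-\eta/4}(\log m)^{O(1)}$.

In Model A, replace each outlier vote by $-1$, which can only decrease $T$. Replacing $\mathbf G^*$ by $\mathbf F$ changes an inlier law by $O(\sqrt n\,\xi)=o(1)$ in total variation. By Lemma 4, the modified statistic satisfies (13). Its variance is at most $1/m$.

In both models, Chebyshev's inequality with deviation $\eta/2$ and a union bound over $\mathcal N$ give (7).

For the final claim, accept the hypothesis whose nearest net point is a candidate with $\hat\epsilon\le\epsilon+\eta$. By (7), the true hypothesis qualifies with probability tending to one. By (6) and Lemma 1(a), the two hypotheses cannot both qualify for large $m$ and $n$. ∎

### A.7 Proof of Theorem 2(i)

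*Step 1: continuity on a fixed alphabet.* Fix $d$ and $\kappa$. For $\mathbf F\in\Theta$, the feasible set in (2) is an affine space. The orthogonal projection onto it is continuous in $\mathbf F$, and its minimum-norm element is uniformly bounded.

If all weights $q_k\delta_k$ vanish, this element is a minimizer. Otherwise, any $g$ that does at least as well has uniformly bounded standard deviation in the class with the largest weight. Since all entries of $\mathbf F$ are at least $\kappa$, such a $g$ is uniformly bounded.

So $V$ is the minimum of a jointly continuous function over a fixed compact set. It is therefore uniformly continuous on $[0,C]^K\times\Theta\times\triangle_K$ for every $C$, and it has uniformly bounded minimizers.

*Step 2: the error on a fixed alphabet.* Fix also $\eta\le\psi/8$. We claim that, with probability tending to one,
$$|\hat\theta-\theta|\le b(|\mathcal O|/m+\eta;\mathbf F,\mathbf q)+\eta r,\tag{14}$$
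uniformly over $\mathbf F\in\Theta$, $\mathbf q\in\triangle_K$ and the outliers.

Assumption 3 gives $N^{-1/2}=o(\tau-\xi)$ and $\tau=o(r)$. By Theorem 1(ii), with probability tending to one, $(\mathbf G^*,\mathbf q)$ is admissible and $e^*:=\hat\epsilon(\mathbf G^*)\le|\mathcal O|/m+\eta$. We work on this event.

Let $(\mathbf G,\mathbf p)$ be any admissible pair. Put $e=\hat\epsilon(\mathbf G)$ and $\boldsymbol\delta=\boldsymbol\delta(\mathbf G,\mathbf G^*)$. By (6), $\mathcal C(\boldsymbol\delta)\le(e+e^*)/2\le\epsilon_*$. Lemma 1(b) then gives $\boldsymbol\delta=O(r)$. Admissibility of both pairs gives
$$\sum_k(p_k-q_k)G_k^*=-\sum_kp_k(G_k-G_k^*)+O(\tau).\tag{15}$$
Since $\mathbf G^*\in\Theta$, it follows that $\mathbf p-\mathbf q=O(r)$.

Let $g$ attain $V(\boldsymbol\delta;\mathbf G^*,\mathbf q)$. By the Cauchy–Schwarz inequality,
$$|(G_k-G_k^*)g|\le\delta_k\{2(G_k+G_k^*)(g-a_k)^2\}^{1/2}=2\delta_k\,\mathrm{sd}_{G_k^*}(g)+o(r).$$
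Integrating $g$ against (15) yields
$$|\mathbf a^\top\mathbf p-\theta|\le2V(\boldsymbol\delta;\mathbf G^*,\mathbf q)+o(r).$$

By Step 1, homogeneity of $V$ and Lemma 1(b), the functions $\hat b$ and $b(\cdot;\mathbf G^*,\mathbf q)$ differ from $b=b(\cdot;\mathbf F,\mathbf q)$ by $o(r)$ on $[0,\epsilon_*]$. Convexity of $b$ now gives
$$|\mathbf a^\top\mathbf p-\theta|\le2b\Big(\frac{e+e^*}2\Big)+o(r)\le b(e)+b(e^*)+o(r).$$
Thus every term in the minimum defining $\hat\theta$ is at least $\theta-b(e^*)-o(r)$. The term for $(\mathbf G^*,\mathbf q)$ equals $\theta+b(e^*)+o(r)$. This proves (14).

*Step 3: choice of the level.* For each fixed level $M$, statement (14) fails with probability at most $1/M$ from some point in the sequence of designs onward. This holds uniformly over the parameter set of that level and over the outliers.

Choose $M\to\infty$ slowly enough that each level is used only after its point has been reached. This choice involves neither the base point nor $|\mathcal O|$.

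*Step 4: passage to the base point.* Take any sequence $(\mathbf F,\mathbf q)\in\mathcal P$, and let $\mathbf F^M$ be its discretized version. Call a function *simple* if it is constant on the cells of some $\mathcal A_{M'}$. For each fixed simple $g$, we have $F_k^Mg\to F_k^0g$.

By Assumption 2, there are simple functions $g_1,\dots,g_K$ with $F_k^0g_i=\mathbb 1\{i=k\}$. The matrix $(F_k^Mg_i)$ tends to the identity. So, eventually, $|\sum_kv_kF_k^M|_1\ge c_0|\mathbf v|_2$ for all $\mathbf v$ and a fixed $c_0>0$. Since $c_0/\sqrt{d_M}\ge1/(Md_M)$ for large $M$, the tuple $\mathbf F^M$ eventually lies in the set $\Theta$ of level $M$. Hence (14) applies to it.

Write $V_0=V(\cdot;\mathbf F^0,\mathbf q^0)$. For every convergent sequence $\boldsymbol\delta\to\boldsymbol\delta^*$ in $\mathbb R_+^K$, we claim that
$$\limsup V(\boldsymbol\delta;\mathbf F^M,\mathbf q)\le V_0(\boldsymbol\delta^*)\le\liminf V_0(\boldsymbol\delta).\tag{16}$$

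For the first inequality, take a nearly optimal $g$ for $V_0(\boldsymbol\delta^*)$. We may assume that it is simple, by approximating it in $L^2$ and restoring the constraints with the $g_i$. Adding $o(1)$ multiples of the $g_i$ makes it feasible for $\mathbf F^M$, and its objective value converges.

For the second inequality, note that $\boldsymbol\delta\ge(1-o(1))\boldsymbol\delta^*$ coordinatewise, and that $V_0$ is monotone and homogeneous.

By (16), compactness and Lemma 1(b),
$$b(e;\mathbf F^M,\mathbf q)\le b_0(e)+o(r)\quad\text{uniformly for }e\le\epsilon_*.$$
Since $\eta=\psi/(8M)\to0$, the result follows from (14) and the Lipschitz bound in Lemma 1(c). ∎

### A.8 Proof of Theorem 2(ii)

Fix $\lambda\in(0,\epsilon/3)$. Choose $\boldsymbol\delta$ with $\mathcal C(\boldsymbol\delta)\le\epsilon-3\lambda$ and $V_0(\boldsymbol\delta)\ge b_0(\epsilon-3\lambda)-o(r)$. By Lemma 1(b), it suffices to argue along subsequences on which $\boldsymbol\delta/r\to\boldsymbol\delta^*$. As an infimum of linear functions, $V_0$ is upper semicontinuous. Thus
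$$rV_0(\boldsymbol\delta^*)\ge b_0(\epsilon-3\lambda)-o(r).$$

*Step 1: a least favorable direction.* Equip $\bigoplus_kL^2(F_k^0)$ with the seminorm $\sum_kq_k^0\delta_k^*\,\mathrm{sd}_{F_k^0}(g_k)$, and embed $L^2(Q_X^0)$ diagonally. Let $g_0$ be feasible in (2). Then $V_0(\boldsymbol\delta^*)$ is the distance from $g_0$ to the subspace
$$\mathcal H_0=\{g\in L^2(Q^0_X):F_k^0g=0\text{ for all }k\}.$$
By the Hahn–Banach and Riesz theorems, there are functions $h_k$ with $F_k^0h_k=0$ and $F_k^0h_k^2\le\delta_k^{*2}$ such that the functional
$$g\mapsto\sum_kq_k^0F_k^0(gh_k)$$
vanishes on $\mathcal H_0$ and equals $V_0(\boldsymbol\delta^*)$ at $g_0$. Since it vanishes on $\mathcal H_0$, it has the form $\sum_kv_kF_k^0g$ for some $\mathbf v\in\mathbb R^K$. Evaluating at $g_0$ gives $\mathbf a^\top\mathbf v=V_0(\boldsymbol\delta^*)$.

Let $(X,Y)$ follow the joint target law $Q^0$ at the base point, and put $u(x,k)=v_k/q_k^0-h_k(x)$. Then
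$$\mathbb E[u\mid X]=0,\qquad\mathrm{sd}(u\mid Y=k)\le\delta_k^*,\qquad\mathbb E[a_Yu]=V_0(\boldsymbol\delta^*).$$
Truncate $u$ at a high level and subtract its conditional mean given $X$. This gives a bounded function, again called $u$, with
$$\mathbb E[u\mid X]=0,\qquad\mathrm{sd}(u\mid Y=k)\le\delta_k^*+\lambda,\qquad\mathbb E[a_Yu]\ge V_0(\boldsymbol\delta^*)-\lambda.$$

*Step 2: two targets with the same covariate law.* The joint laws $(1\pm ru)Q^0$ define parameters $(\mathbf F^\pm,\mathbf q^\pm)$, which eventually lie in $\mathcal P$. Both have covariate marginal $Q_X^0$. The target sample therefore carries no information for distinguishing them.

We have $dF_k^+/dF_k^-=1+O(r)$ uniformly, and
$$\delta(F_k^+,F_k^-)=r\,\mathrm{sd}(u\mid Y=k)+o(r).$$
By Lemma 1(a), the cost of confusing $\mathbf F^+$ and $\mathbf F^-$ is eventually at most $\epsilon-\lambda$. By Theorem 1(i), every test between them has worst-case errors summing to at least $1-o(1)$.

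Finally, Lemma 1(c) gives
$$\tfrac12(\theta^+-\theta^-)=r\,\mathbb E[a_Yu]\ge b_0(\epsilon)-C'\lambda r-o(r),$$
where $C'$ does not depend on $\lambda$. Take $\lambda<c/C'$, and apply the testing bound to the test that picks whichever of $\theta^\pm$ is closer to $\tilde\theta$. ∎

### A.9 Proof of Corollary 1

With identical rows, $\mathcal C(\boldsymbol\delta)\le\epsilon$ holds exactly when $\Vert\boldsymbol\delta\Vert_j\le\sigma^{-1}(\epsilon/(1-\epsilon))$. This set of vectors is compact and convex. The objective in (2) is linear in $\boldsymbol\delta$, and it is convex and continuous in $g$. The minimax theorem therefore allows us to exchange the supremum in (3) with the infimum in (2).

In Model A, the seminorm is a weighted Euclidean norm, and the supremum over $\boldsymbol\delta$ gives the formula with $\mathrm{se}$.

In Model S, the seminorm is the support function of $\Lambda$, which is compact, convex and downward closed in $\mathbb R_+^K$. The supremum over its unit ball is the gauge of $\Lambda$, which gives the formula in (i). The two special cases follow.

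- If $\log m=o(n)$, then $l_k/n_k\to0$ uniformly on $\Lambda$. We may then replace $J(\gamma)$ by $\gamma^2(1+o(1))$.
- If $m\ge4^n$, then $\Lambda=\prod_k[0,n_k]$, because $J(1)=\log4$.

For (ii), $\Vert\boldsymbol\delta\Vert_j$ is a concave function of the row $(n_{jk})_k$. This is clear in Model A and follows from (11) in Model S. Since $\rho$ is concave and nondecreasing, Jensen's inequality shows that averaging the rows does not decrease $\mathcal C$. It therefore does not increase $b$. ∎

## References

Aliakbarpour, M., Braverman, V., Liu, Y. and Yin, J. (2026). High-dimensional robust mean estimation from doubly corrupted and heterogeneous batches. arXiv:2602.20698.

Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* 48.

Belovs, A. (2019). Quantum algorithms for classical probability distributions. arXiv:1904.02192.

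Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Iyer, A., Nath, S. and Sarawagi, S. (2014). Maximum mean discrepancy for class ratio estimation: convergence bounds and kernel selection. *ICML*.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

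Kothari, R. and O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*. arXiv:2208.07544.

Lipton, Z. C., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.

Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. *ITCS*. arXiv:1711.08113.

Saerens, M., Latinne, P. and Decaestecker, C. (2002). Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Comput.* 14.

Sarantopoulos, Y. (1991). Bounds on the derivatives of polynomials on Banach spaces. *Math. Proc. Cambridge Philos. Soc.* 110.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Tian, Y., Li, M. and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.

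Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Xu, C., Qian, C., Wang, Z. and Zou, C. (2025). Robust multi-source domain adaptation under label shift. arXiv:2503.02506.
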